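# Regularized Sample Average Approximation with Weakly Mixing Data: Exact Residual Rates and the Benefit of Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic optimization with dependent data is often analyzed under a weak form of $\phi$-mixing that constrains one future sample at a time. We ask whether sample average approximation (SAA) should use all of its $K$ samples under this condition. We study quadratically regularized SAA for nonexpansive sample operators, with a bounded Euclidean domain and bounded noise, and measure the expected squared out-of-sample fixed point residual. Let $\Phi$ bound one plus the sum of the mixing coefficients, with $3\le\Phi\le cK$. For the best regularization weight, the worst case over all dimensions has exact order $(\Phi\log^2(K/\Phi)/K)^{2/3}$. For proximal gradient operators of smooth convex losses, $\log^2$ becomes $\log$. In contrast, a uniformly ergodic Markov chain with mixing time $\tau$ gives $O(\tau/K)$. When the mixing coefficient vanishes at lag two, keeping every second sample gives $O(1/K)$. Keeping all samples, or a random fraction of them, can give $\Omega(K^{-2/3})$, even for stationary data and smooth convex losses. The hard instances depend on $K$ and have dimension $\exp(O(K\log K))$.

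## Introduction

Sample average approximation replaces an unknown distribution $\mathbb P$ by the empirical distribution of $K$ observations and solves the resulting problem. When the observations come from one trajectory, one must decide whether to use them all or to thin them. Wang et al. (2022) study SAA and the stochastic Krasnosel'skiĭ–Mann (S-KM) iteration under a weakened $\phi$-mixing condition, used earlier by Agarwal and Duchi (2013) for online algorithms. One of their criteria is the fixed point residual (FPR), and in their experiment thinning brings no improvement. Two features of this framework call for a closer look.

- The mixing condition controls only one future sample at a time. This suits an online method, which evaluates a past iterate on a new sample. An SAA solution depends on the samples on both sides of any given one.
- A general nonexpansive operator has no objective function, so its FPR cannot be deduced from a bound on excess risk.

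We therefore ask: *how small is the out-of-sample FPR of SAA under weak $\phi$-mixing, and can discarding samples make it smaller?*

For independent data the rate is understood. Foster et al. (2019) observe that an argument through function values gives a squared gradient norm of order $K^{-2/3}$ for regularized SAA. They use recursive regularization to reach $1/K$ up to logarithms. The stability bounds of Lei (2023), and their sharp Hilbert-valued form due to Nguyen-Cung and Nguyen (2026), imply that a single regularized problem already achieves $1/K$ under our assumptions. These are the results closest to ours.

For dependent data, Mohri and Rostamizadeh (2010) prove stability bounds under classical mixing, which controls the entire future. Chatterjee, Mukherjee, and Sethi (2024) and Abélès, Clerico, and Neu (2024) bound loss gaps of batch learners by reductions to online learning. Residual bounds for iterative methods are available with martingale or Markovian noise (Bravo and Cominetti 2024; Yang et al. 2026; Kaya et al. 2026). Thinning does not reduce the variance of an average along a stationary chain (MacEachern and Berliner 1994), although it can reduce the bias of stochastic gradient descent (Nagaraj et al. 2020). We know of no earlier determination of the FPR of SAA under weak $\phi$-mixing.

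Our contributions concern quadratically regularized SAA with a bounded domain and bounded noise. The lower bounds are worst cases over the dimension.

- **Exact rates.** At a fixed mixing budget $\Phi\ge3$, the optimally tuned FPR has order $(\log^2K/K)^{2/3}$ for nonexpansive operators and $(\log K/K)^{2/3}$ for proximal gradient operators. We also determine the dependence on $\Phi$.
- **Markov chains.** Uniformly ergodic chains give the optimal rate $\tau/K$, with no logarithm. The weak coefficients therefore do not determine even the exponent of $K$.
- **Thinning.** When $\phi(2)=0$, discarding every second sample restores the rate $1/K$. Discarding samples independently at random does not improve the exponent $2/3$.

## SAA with Dependent Data

**The fixed point problem.** Let $\mathbb P$ be a distribution on a standard Borel space $\Xi$. Let $\mathbb X\subset\mathbb R^d$ be compact and convex, and fix $x^0\in\mathbb X$. Let $g$ be closed, convex and proper, with domain contained in $\mathbb X$. Each $\xi\in\Xi$ determines a nonexpansive map $T(\cdot;\xi):\mathbb X\to\mathbb R^d$, measurably in $\xi$. Put
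$$
Tx=\mathbb E^{\mathbb P}[T(x;\xi)],\qquad e(x)=\operatorname{prox}_g(Tx)-x .
$$
The out-of-sample FPR of $x$ is $\|e(x)\|^2$. The map $e$ is $2$-Lipschitz. We single out two types of problem.

- *KM type.* Each $T(\cdot;\xi)$ maps $\mathbb X$ into itself, and $g$ is the indicator of $\mathbb X$. Then $e(x)=Tx-x$, as in the S-KM iteration.
- *Gradient type.* $T(x;\xi)=x-\nabla f(x;\xi)$, where $f(\cdot;\xi)$ is convex on $\mathbb R^d$ with a $1$-Lipschitz gradient. Then $e$ is the proximal gradient residual of $\mathbb E^{\mathbb P}f(\cdot;\xi)+g$.

**The estimator.** Given $\xi_1,\dots,\xi_K$, let $\widehat T=K^{-1}\sum_kT(\cdot;\xi_k)$. For $\mu>0$, the regularized SAA solution $\widehat x_\mu$ solves
$$
0\in x-\widehat Tx+\mu(x-x^0)+\partial g(x). \tag{1}
$$
Equivalently,
$$
x=\operatorname{prox}_{g/(1+\mu)}\Big(\frac{\widehat Tx+\mu x^0}{1+\mu}\Big). \tag{2}
$$
The right side is a contraction of $\mathbb X$ with factor $1/(1+\mu)$, so the solution exists and is unique. For $\mu\le1$, iterating (2) locates it within $r/K$ in $O(\mu^{-1}\log K)$ passes, where $r$ bounds the diameter of $\mathbb X$. For gradient type, $\widehat x_\mu$ minimizes
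$$
\frac1K\sum_{k=1}^Kf(x;\xi_k)+g(x)+\frac\mu2\|x-x^0\|^2 .
$$

## Statistical Guarantees

Throughout, $c$ and $C$ denote positive universal constants, and $\lesssim$ and $\asymp$ hide such constants. Proofs are in the Appendix.

### Preliminaries

Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$, with $\mathcal F_0$ trivial.

**Definition 1** (Agarwal and Duchi 2013; Wang et al. 2022). The weak $\phi$-mixing coefficients are
$$
\phi(l)=\sup_{k\ge1}\ \sup_{B\in\mathcal F_k,\ \Pr(B)>0}2\,d_{\rm TV}\big(\Pr(\xi_{k+l}\in\cdot\mid B),\mathbb P\big).
$$

Thus the law of $\xi_{k+l}$ given $\mathcal F_k$ is almost surely within $\phi(l)/2$ of $\mathbb P$. The coefficients are nonincreasing. If $\phi(2)=0$, then $\xi_{k+2}$ has law $\mathbb P$ and is independent of $\mathcal F_k$.

### Assumptions and Main Results

**Assumption 1.** The diameter of $\mathbb X$ is at most $r$, and $\|T(x;\xi)-T(x;\xi')\|\le r$ for all $x,\xi,\xi'$.

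For KM type, the second condition follows from the first.

**Assumption 2.** $1+\sum_{l\ge1}\phi(l)\le\Phi<\infty$.

**Theorem 1** (Upper bound). *Under Assumptions 1 and 2, for $0<\mu\le1$,*
$$
\mathbb E\|e(\widehat x_\mu)\|^2\le Cr^2\Big(\mu^2+\frac{\Phi\log^a(2/\mu)}{\mu K}\Big),
$$
*where $a=2$ in general and $a=1$ for gradient type.*

The proof replaces the population operator by samples in $O(\log(2/\mu))$ blocks of decreasing length, in the spirit of the suffix arguments of Shamir and Zhang (2013). In general each block adds to the norm of the residual. For gradient type it adds only to an objective gap, which bounds the squared norm. This accounts for the two values of $a$, and both are sharp at the optimal $\mu$.

**Theorem 2** (Lower bound). *Let $r>0$ and $a\in\{1,2\}$, and let $q\ge1$ and $K\ge Cq$ be integers. There are a problem satisfying Assumption 1 and a process on a finite set with $\phi(2q)=0$ such that, with probability at least $1/2$,*
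$$
\inf_{\mu>0}\|e(\widehat x_\mu)\|^2\ge cr^2\Big(\frac{q\log^a(K/q)}K\Big)^{2/3}.
$$
*The problem is of KM type if $a=2$ and of gradient type if $a=1$. Its dimension is $\exp(O(K\log K))$.*

The infimum is inside the event. No rule for choosing $\mu$ avoids the bound, even one that knows both the sample and $\mathbb P$.

**Corollary 1** (Exact rate). *For $3\le\Phi\le cK$,*
$$
\inf_{\mu>0}\ \sup\ \mathbb E\|e(\widehat x_\mu)\|^2\asymp r^2\Big(\frac{\Phi\log^a(K/\Phi)}K\Big)^{2/3}.
$$
*The supremum is over all dimensions, problems and processes satisfying Assumptions 1 and 2. Here $a=2$ for the whole class and for KM type, and $a=1$ for gradient type.*

In the hard instance, samples arrive in pairs. Each member of a pair is uniform given the earlier pairs, but their difference encodes the labels of all earlier samples, as in a one-time pad. The SAA solution stores both members. A sample operator can therefore tell from the solution whether, and when, it was used in training. Losses that distinguish training samples from fresh ones, and iterates that memorize the sample, appear in the i.i.d. lower bounds of Feldman (2016) and Schliserman, Sherman, and Koren (2024). Our harmonic weights resemble those of Harvey et al. (2019).

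## SAA Performance with Markovian and Thinned Data

The slow rate does not occur for uniformly ergodic Markov chains.

**Theorem 3** (Markov chains). *Let Assumption 1 hold. Let $(\xi_k)$ be a homogeneous Markov chain with any initial law, kernel $Q$ and invariant law $\mathbb P$. Suppose $\sup_zd_{\rm TV}(Q^\tau(z,\cdot),\mathbb P)\le1/4$ for an integer $\tau\ge1$. Then for $\mu>0$,*
$$
\mathbb E\|e(\widehat x_\mu)\|^2\le Cr^2\Big(\mu^2+\frac{\tau^2}{\mu^2K^2}\Big).
$$
*In particular, $\mu=\sqrt{\tau/K}$ gives $Cr^2\tau/K$.*

The i.i.d. case follows from the stability results cited in the Introduction. For $\tau\le K$, no estimator has a better worst-case order, by a standard example. Take $\mathbb X=[0,r]$ and $T(x;\xi)=r\xi$. Let the chain redraw $\xi$ from a Bernoulli law with probability $\min\{1,2/\tau\}$ and otherwise stay put. The trajectory contains $O(K/\tau)$ fresh draws on average, so Le Cam's two-point method gives the lower bound $cr^2\tau/K$.

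For general processes, regular thinning can recover the fast rate. This is the scheme that Wang et al. (2022) call SP-$m$.

**Theorem 4** (Regular thinning). *Under Assumption 1, compute $\widehat x_\mu$ from those of $\xi_1,\xi_{1+m},\xi_{1+2m},\dots$ with index at most $K$. If $\mu^2=m/K+\phi(m)$, then*
$$
\mathbb E\|e(\widehat x_\mu)\|^2\le Cr^2\big(m/K+\phi(m)\big).
$$

On the instances of Theorem 2 with $q=1$, discarding every second sample thus improves the expected FPR by a factor of at least $cK^{1/3}$. The next result shows that such a gap persists for stationary data, and that random thinning does not close it.

**Theorem 5** (Stationary data and random thinning). *Let $r>0$, $K\ge C$ and $K^{-1/3}\le p\le1$. Retain each of the $K$ samples independently with probability $p$, and compute $\widehat x_\mu$ from those retained. There are a problem of gradient type satisfying Assumption 1, in dimension $\exp(O(K\log K))$, and a stationary process with $\phi(2)=0$ such that, with probability at least $1/2$,*
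$$
\inf_{\mu>0}\|e(\widehat x_\mu)\|^2\ge cr^2K^{-2/3}.
$$

The case $p=1$ is SAA on the whole sample. For $p<K^{-1/3}$, the i.i.d. Bernoulli example already forces a worst-case expected FPR of at least $cr^2K^{-2/3}$.

## Application

**Stochastic proximal gradient descent.** After absorbing the step size into $f$ and $g$, the gradient type covers smooth convex losses with a deterministic convex penalty. An example is the lasso on a bounded domain with bounded data. The worst case over the gradient type is given by Corollary 1 with $a=1$.

**Stochastic Peaceman–Rachford splitting.** Write $\operatorname{refl}_f=2\operatorname{prox}_f-I$. The sample operators are now compositions of two such reflections. Although built from convex functions, they fall in the class $a=2$, because of an elementary lifting.

**Proposition 1.** *For every problem of KM type, there are closed convex proper functions $f(\cdot;\xi)$ and $g_0$ on $\mathbb R^d\times\mathbb R^d$ such that*
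$$
\operatorname{refl}_{f(\cdot;\xi)}\circ\operatorname{refl}_{g_0}(x,0)=(T(x;\xi),0)\qquad(x\in\mathbb X).
$$

Hence Corollary 1 holds with $a=2$ for Peaceman–Rachford sample operators restricted to a common invariant compact convex set. The residual here is that of the mean operator, whose fixed points the S-KM iteration seeks.

## Conclusion

With a bounded domain and bounded noise, weak $\phi$-mixing changes the dimension-free FPR exponent of quadratically regularized SAA from $1$ to $2/3$. The logarithmic factor distinguishes gradient operators from general ones. When $\phi(2)=0$, regular thinning removes the loss and random thinning does not. Our lower bounds concern the estimator (1) in very high dimension. We leave open the smallest dimension in which they hold, and whether some other estimator that ignores the order of the samples attains $1/K$ when $\phi(2)=0$.

## Appendix: Proofs

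### Basic Estimates

Write $\epsilon(x;\xi)=T(x;\xi)-Tx$. This map is bounded by $r$ and is $2$-Lipschitz in $x$. We use two standard facts. First, $I-A$ is nonexpansive if and only if
$$
\|Ax-Ay\|^2\le2\langle Ax-Ay,x-y\rangle\quad\text{for all }x,y. \tag{3}
$$
Second, if the range of a map has diameter $D$, its integrals under two laws differ by at most $D$ times their total variation distance.

By (1), $\widehat x_\mu=\operatorname{prox}_g(\widehat T\widehat x_\mu-\mu(\widehat x_\mu-x^0))$. Hence
$$
\|e(\widehat x_\mu)\|\le\mu r+\|\widehat T\widehat x_\mu-T\widehat x_\mu\|. \tag{4}
$$
Also $\|e\|\le r$ on $\mathbb X$.

**Lemma 1.** *Let $x_1,x_2$ solve (1) with nonexpansive maps $T_1,T_2$ in place of $\widehat T$. Put $A_2=I-T_2$ and $\delta=\|T_1x_1-T_2x_1\|$. Then*
$$
\|x_2-x_1\|\le\delta/\mu,\qquad\langle A_2x_2-A_2x_1,x_2-x_1\rangle\le\delta^2/(4\mu).
$$

*Proof.* Monotonicity of $\partial g$ gives
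$$
\langle A_2x_2-A_2x_1,x_2-x_1\rangle\le\delta\|x_2-x_1\|-\mu\|x_2-x_1\|^2 .
$$
The left side is nonnegative, and the right side is at most $\delta^2/(4\mu)$. ∎

**Lemma 2.** *Under Assumptions 1 and 2, if $y\in\mathbb X$ is $\mathcal F_s$-measurable, then $\mathbb E\|\sum_{k=s+1}^{s+b}\epsilon(y;\xi_k)\|^2\le b\Phi r^2$.*

*Proof.* For $k>s$, we have $\|\mathbb E[\epsilon(y;\xi_{k+l})\mid\mathcal F_k]\|\le r\phi(l)/2$. Expanding the square gives at most $br^2+2b\sum_lr^2\phi(l)/2$. ∎

### Proof of Theorem 1

We may assume $\mu K\ge1$, since otherwise $\|e\|\le r$ suffices. Put $\theta^2=\Phi r^2/(\mu K)$ and $b=\lceil\mu K\rceil$. Let $J\ge0$ be the largest integer with $2^Jb\le K$, so that $J\le\log_2(1/\mu)$. Define
$$
m_0=K,\qquad m_j=2^{J-j}b\quad(1\le j\le J),\qquad m_{J+1}=0 .
$$
Let $k_j=K-m_j$ and $b_j=k_{j+1}-k_j$. Then
$$
k_1\ge K/2,\qquad b_J\le4\mu K,\qquad b_j\le3m_{j+1}\le6b_{j+1}\quad(j<J). \tag{5}
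$$

**General operators.** Let $y_j$ solve (1) with $\widehat T$ replaced by
$$
T_j=\frac1K\Big(\sum_{k\le k_j}T(\cdot;\xi_k)+m_jT\Big).
$$
Then $y_j$ is $\mathcal F_{k_j}$-measurable and $y_{J+1}=\widehat x_\mu$. By Lemma 2, $\delta_j=\|T_{j+1}y_j-T_jy_j\|$ satisfies $\mathbb E\delta_j^2\le b_j\Phi r^2/K^2$.

Write $A=I-T$ and $\widehat A=I-\widehat T$. The map $I-T_{j+1}$ is the sum of $(m_{j+1}/K)A$ and a monotone map. For $j<J$, Lemma 1 and (3) therefore give
$$
\frac{m_{j+1}}{2K}\|Ay_{j+1}-Ay_j\|^2\le\frac{\delta_j^2}{4\mu}.
$$
By (5), $\mathbb E\|Ay_{j+1}-Ay_j\|^2\le\frac32\theta^2$. For the last block, Lemma 1 gives $\|Ay_{J+1}-Ay_J\|\le2\delta_J/\mu$, which has second moment at most $16\theta^2$.

Next put $\delta=\|\widehat Ty_0-Ty_0\|$, so that $\mathbb E\delta^2\le\mu\theta^2$. Lemma 1 and (3) give $\|\widehat A\widehat x_\mu-\widehat Ay_0\|^2\le\delta^2/(2\mu)$. Finally,
$$
\|\widehat T\widehat x_\mu-T\widehat x_\mu\|\le\sum_{j=0}^J\|Ay_{j+1}-Ay_j\|+\delta+\|\widehat Ay_0-\widehat A\widehat x_\mu\|.
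$$
The right side has $L^2$ norm at most $C(J+1)\theta$. Now apply (4).

**Gradient type.** Normalize $f(x^0;\xi)=0$, and put
$$
h=g+\tfrac\mu2\|\cdot-x^0\|^2,\qquad\Psi=\mathbb E^{\mathbb P}f(\cdot;\xi)+h,\qquad R_j=\sum_{k\le k_j}\big(f(\cdot;\xi_k)+h\big).
$$
For $0\le j\le J$, let $u_j$ minimize $R_j+b_j\Psi$. Then $u_j$ is $\mathcal F_{k_j}$-measurable, and $u_0$ minimizes $\Psi$.

The function $R_{j+1}$ equals $R_j+b_j\Psi$ plus a differentiable function whose gradient at $u_j$ is
$$
Z_j=-\sum_{k_j<k\le k_{j+1}}\epsilon(u_j;\xi_k).
$$
Hence $Z_j\in\partial R_{j+1}(u_j)$. For $j<J$, the optimality of $u_{j+1}$ and the $\mu k_{j+1}$-strong convexity of $R_{j+1}$ give
$$
b_{j+1}\big(\Psi(u_{j+1})-\Psi(u_j)\big)\le R_{j+1}(u_j)-R_{j+1}(u_{j+1})\le\frac{\|Z_j\|^2}{2\mu k_{j+1}}.
$$
By Lemma 2 and (5), $\mathbb E\Psi(u_J)-\min\Psi\le6J\theta^2$.

Let $u^+=\operatorname{prox}_h(Tu_J)$. The descent inequality for a proximal gradient step gives $\frac12\|u^+-u_J\|^2\le\Psi(u_J)-\min\Psi$. Since $u^+=\operatorname{prox}_g(Tu_J-\mu(u^+-x^0))$, we also have $\|e(u_J)\|\le\|u^+-u_J\|+\mu r$.

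Finally, $\widehat x_\mu$ minimizes $R_{J+1}$, so $\|\widehat x_\mu-u_J\|\le\|Z_J\|/(\mu K)$. This has second moment at most $4\theta^2$. Since $e$ is $2$-Lipschitz, $\mathbb E\|e(\widehat x_\mu)\|^2\lesssim\mu^2r^2+(J+1)\theta^2$. ∎

### The Lower Bound Construction

We use two extension theorems.

- A nonexpansive map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to a nonexpansive map on $\mathbb R^d$ (Kirszbraun 1934).
- Suppose finitely many triples $(x_i,G_i,h_i)$ satisfy
$$
h_j-h_i-\langle G_i,x_j-x_i\rangle\ge\tfrac12\|G_i-G_j\|^2\quad\text{for all }i,j. \tag{6}
$$
Then some convex $h$ with a $1$-Lipschitz gradient has $h(x_i)=h_i$ and $\nabla h(x_i)=G_i$ (Taylor, Hendrickx, and Glineur 2017).

**Samples and edges.** Fix integers $n$ and $N$. A *word* is a possibly empty sequence over $[N]=\{1,\dots,N\}$ of length less than $n$. Choose an odd $M$ and a bijection $\kappa$ from the words to $\{1,\dots,(M-1)/2\}$. Let $\mathbb P$ be uniform on $\Xi=[N]\times\mathbb Z_M$, and call $i$ the *label* of $(i,s)$.

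An *edge* is a set $w=\{(i,s),(i,s+\kappa(\sigma))\}$, where $\sigma$ is a word. By the choice of the range of $\kappa$, an edge determines its word $\sigma(w)$. For $S\subset\Xi$, let $\mathbf 1_S\in\mathbb R^\Xi$ be its indicator vector.

**Operators.** Fix $t\in(0,1]$ and $\beta_0\in[0,1]$. Write $x=(v,u,y)$, and let
$$
\mathbb X=[0,1]\times[-1,0]\times\{y\in[0,t]^\Xi:\|y\|\le1\}.
$$
Take $x^0=0$, and let $g$ be the indicator of $\mathbb X$. For each label $i$ we will choose a map $G_i$ on $\mathbb R\times\mathbb R^\Xi$ such that $I-G_i$ is nonexpansive and $\|G_i(u,y)\|\le1$ at some feasible $(u,y)$. For $\xi$ with label $i$, define
$$
x-T(x;\xi)=\big(v-1,\ G_i(u,y)-(\beta_0,\mathbf 1_{\{\xi\}})\big). \tag{7}
$$
These operators are nonexpansive and are bounded on $\mathbb X$ by a universal constant. So Assumption 1 holds with a universal $r$, and a dilation gives any other $r$. If each $G_i$ is the $1$-Lipschitz gradient of a convex function, the problem is of gradient type. The dimension is $NM+2$, which is $\exp(O(n\log n))$ for $N\le n^3$.

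**Lemma 3.** *Suppose the empirical distribution is uniform on a set $S$ with $t^2|S|\le1$. Write $G_i(0,t\mathbf 1_S)=(\beta_i,\alpha_i)$, and suppose all entries of all $\alpha_i$ are nonnegative. Assume that*

1. *$|S|^{-1}\sum_{(i,s)\in S}\beta_i\le\beta_0$;*
2. *every entry of $\sum_{(i,s)\in S}\alpha_i$ is at most $1/2$;*
3. *$N^{-1}\sum_{i=1}^N\beta_i\ge\beta_0+\gamma$, where $\gamma>0$.*

*Then $\|e(\widehat x_\mu)\|\ge\frac12\min\{1,\gamma,1/(2t|S|)\}$ for every $\mu>0$.*

*Proof.* The coordinate $v$ decouples. Its solution is $1/(1+\mu)$, with residual $\mu/(1+\mu)$. This proves the claim when $\mu\ge1/(2t|S|)$.

For smaller $\mu$, consider $x=(1/(1+\mu),0,t\mathbf 1_S)\in\mathbb X$ and the vector $x-\widehat Tx+\mu x$. Its $v$-entry is zero. Its $u$-entry is nonpositive by condition 1, and $u$ is at its upper bound. By condition 2, its entries on $S$ are at most
$$
\frac1{2|S|}-\frac1{|S|}+\mu t\le0,
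$$
and there $y$ is at its upper bound. Its entries off $S$ are nonnegative, and there $y$ is at its lower bound. Hence $x$ solves (1). Since $\mathbb X$ is a product, condition 3 shows that the $u$-entry of $e(x)$ has magnitude at least $\min\{1,\gamma\}$. ∎

**Lemma 4.** *Give each edge a weight $\rho(w)\in[0,t]$, and put $H(S)=\sum_{w\subset S}\rho(w)$. There is a convex $h$ with a $1$-Lipschitz gradient such that*
$$
\nabla h(0,t\mathbf 1_S)=G_S:=\frac18\Big(\sqrt{tH(S)},\ \sum_{w\subset S}\rho(w)\mathbf 1_w\Big)
$$
*for every $S$ in which each label occurs at most twice. In particular, $\nabla h(0)=0$.*

*Proof.* The edges inside such a set are disjoint. Put $x_S=(0,t\mathbf 1_S)$ and $h_S=tH(S)/16$. Given $S$ and $S'$, let $D$ be the total weight of the edges contained in $S$ but not in $S'$, and define $D'$ symmetrically. Then $H(S)-H(S')=D-D'$, and
$$
\langle G_S,x_S-x_{S'}\rangle=\frac t8\sum_{w\subset S}\rho(w)\,(2-|w\cap S'|)\ge\frac{tD}8 .
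$$
So the left side of (6) is at least $t(D+D')/16$.

Common edges cancel in the second component of $G_S-G_{S'}$. What remains is a difference of two nonnegative vectors, whose squared norm is at most the sum of their squared norms. Thus
$$
64\|G_S-G_{S'}\|^2\le t|D-D'|+2t(D+D')\le3t(D+D').
$$
This proves (6). ∎

### Proof of Theorem 2

First take $q=1$ and $K=2n$, with $n$ large.

**The process.** Let $N=n^2$, and let $(i_k,s_k)_{k\le n}$ be i.i.d. with law $\mathbb P$. Set
$$
\xi_{2k-1}=(i_k,s_k),\qquad\xi_{2k}=\big(i_k,\ s_k+\kappa(i_1,\dots,i_{k-1})\big),
$$
and continue with i.i.d. samples after time $2n$. Each member of a pair is uniform given all earlier pairs, so $\phi(2)=0$.

With probability at least $1/2$, the labels $i_1,\dots,i_n$ are distinct. Call any sample set $S$ that arises in this way a *path*. The edges inside a path are exactly $w_k=\{\xi_{2k-1},\xi_{2k}\}$. The word of $w_k$ has length $k-1$, so $S$ determines their order. For a label $i$, put $j(i,S)=j$ if $i=i_j$, and $j(i,S)=n$ if $i$ does not occur. Then $i\notin\sigma(w_k)$ exactly when $k\le j(i,S)$.

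**The weights.** Put
$$
t=(n^2\log^an)^{-1/3},\qquad\nu=\lceil1/t\rceil,\qquad\rho_k=\frac1{n-k+\nu},\qquad H_j=\sum_{k=1}^j\rho_k .
$$
For large $n$ we have $\frac14\log n\le H_n\le1+\log n$ and $2nt^2\le1$. Also $\rho_k\le t$ and $\sum_k\rho_k^2\le2t$. Since $\rho_l(n-l+1)\le1$,
$$
\frac1n\sum_{j=1}^nH_j\le1,\qquad\rho_k\sum_{j=k}^n(1+H_j-H_k)\le2\rho_k(n-k+1)\le2. \tag{8}
$$
We claim that the $G_i$ can be chosen so that, on every path $S$, with $j=j(i,S)$,
$$
G_i(0,t\mathbf 1_S)=\Big(\tfrac18\sqrt t\,H_j^{a/2},\ \sum_{k=1}^n\alpha_{jk}\mathbf 1_{w_k}\Big). \tag{9}
$$
Here $\alpha_{jk}=0$ for $k>j$, and for $k\le j$,
$$
\alpha_{jk}=\tfrac18\rho_k\quad(a=1),\qquad\alpha_{jk}=\tfrac18\rho_k(1+H_j-H_k)\quad(a=2).
$$

**Existence for $a=1$.** For each $i$, apply Lemma 4. Give an edge whose word has length $k-1$ the weight $\rho_k$ if the word omits $i$, and weight zero otherwise.

**Existence for $a=2$.** Since $H_n-H_k\le(n-k)/\nu$, we have $0\le\alpha_{jk}\le1/(8\nu)\le t/8$. Fix $i$ and two paths $S,S'$. Denote their indices by $j\ge j'$, their points by $z=(0,t\mathbf 1_S)$ and $z'$, and their prescribed values by $G,G'$. Put
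$$
U=\{k:w_k\ne w_k'\},\qquad W=\sum_{k\in U}(\alpha_{jk}+\alpha_{j'k}),\qquad\Delta=H_j-H_{j'} .
$$
If $k\in U$, then $w_k\not\subset S'$ and $w_k'\not\subset S$, because the word length determines the position of an edge. Hence
$$
\langle G-G',z-z'\rangle\ge tW. \tag{10}
$$

If $j>j'$, then $i'_{j'}=i\ne i_{j'}$. The words of $w_k$ and $w_k'$ then differ for every $k>j'$, so all such $k$ lie in $U$. Since $\rho_k\le1$,
$$
W\ge\frac18\sum_{j'<k\le j}\rho_k(H_j-H_{k-1})\ge\frac{\Delta^2}{16},
$$
and $|\alpha_{jk}-\alpha_{j'k}|\le\rho_k\Delta/8$ for $k\notin U$. Both conclusions are trivial if $j=j'$.

Split $G-G'$ into its first coordinate, the common edges, and the remaining coordinates. This gives
$$
\|G-G'\|^2\le\frac{t\Delta^2}{64}+\frac{2\Delta^2}{64}\sum_k\rho_k^2+2\sum_{k\in U}(\alpha_{jk}^2+\alpha_{j'k}^2)\le\frac{5t\Delta^2}{64}+\frac{tW}4\le\frac32tW .
$$
Together with (10), this verifies (3) on the path points. Kirszbraun's theorem extends $I-G_i$ to a nonexpansive map. At a path point, $64\|G_i\|^2\le tH_n^2+2nt^2\le2$ for large $n$. The claim is proved.

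**The residual.** Take $\beta_0=\sqrt t/8$, and apply Lemma 3 to the sampled path. Conditions 1 and 2 follow from (8), since each sampled label occurs twice. For condition 1 with $a=1$ we also use Jensen's inequality.

A fraction $1-1/n$ of all labels do not occur in $S$, and these have $\beta_i=\sqrt tH_n^{a/2}/8$. All other $\beta_i$ are nonnegative. So for large $n$, condition 3 holds with
$$
\gamma=c\sqrt{t\log^an}=c\,(\log^an/n)^{1/3}.
$$
Moreover, $1/(2t|S|)=\frac14(\log^an/n)^{1/3}$. Lemma 3 gives the required bound.

**Passage to KM type.** For $a=2$, let $\Pi$ be the projection onto $\mathbb X$. Let $\mathbb B$ be a ball about $0$, of universal radius, containing $\mathbb X$ and all values $T(x;\xi)$. The maps $T(\Pi\,\cdot\,;\xi)$ define a problem of KM type on $\mathbb B$.

By (2), its SAA solution satisfies $\widehat z=\widehat T(\Pi\widehat z)/(1+\mu)$. Applying $\Pi$ and using (2) again shows that $\Pi\widehat z=\widehat x_\mu$. Therefore
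$$
\|T(\Pi\widehat z)-\widehat z\|\ge\|\Pi T\widehat x_\mu-\widehat x_\mu\|=\|e(\widehat x_\mu)\|,
$$
and the lower bound transfers.

**General $q$ and $K$.** Write $K=2qn+s$ with $0\le s<2q$. Repeat each of the $2n$ samples $q$ times. Precede them by $s$ copies of a new point of $\mathbb P$-mass zero whose operator is the identity. Then $\phi(2q)=0$, and the type of the problem is preserved. The map $I-\widehat T$ is multiplied by $2qn/K$. Since $\partial g(x)$ is a cone, this only rescales $\mu$ in (1), and the bound holds for all $\mu$. Finally, $n\asymp K/q$. ∎

### Proof of Corollary 1

For the upper bound, take $\mu^3=\Phi\log^a(K/\Phi)/K$ in Theorem 1. For the lower bound, take $q=\lfloor(\Phi+1)/4\rfloor\asymp\Phi$ in Theorem 2. Since $\phi\le2$, that process satisfies $1+\sum_l\phi(l)\le4q-1\le\Phi$. ∎

### Proof of Theorem 3

We combine the usual Poisson equation decomposition with a second-moment stability argument of the kind used by Feldman and Vondrák (2018) and Nguyen-Cung and Nguyen (2026). Note that
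$$
\tau/K\le\mu^2+\tau^2/(\mu K)^2. \tag{11}
$$
So we may assume $\tau<K$. Condition on $\xi_1$, write $\widehat x=\widehat x_\mu$, and put $\eta=\tau r/(\mu K)$.

**Independent innovations.** Block $i$ consists of the times $(i-1)\tau+2,\dots,i\tau+1$. Put $\zeta_i=\xi_{i\tau+1}$ and $n=\lceil(K-1)/\tau\rceil$, so that $n\tau\le2K$.

We generate block $i$ from $\zeta_{i-1}$ and a variable $U_i$. The $U_i$ are i.i.d., and each consists of $Y_i\sim\mathbb P$ and an independent uniform variable. First draw $\zeta_i\sim Q^\tau(\zeta_{i-1},\cdot)$, maximally coupled with $Y_i$. Then fill in the block from its conditional law given the endpoints. Both steps can be done measurably on a standard Borel space. From every starting state, $\zeta_i=Y_i$ with probability at least $3/4$.

Let a superscript $(j)$ indicate that $U_j$ has been resampled. In each later block, the two trajectories merge with conditional probability at least $1/2$. Let $L_j\ge1$ be least such that they end block $j+L_j-1$ in the same state. Then $\mathbb EL_j^2\le C$, and Lemma 1 gives
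$$
\|\widehat x-\widehat x^{(j)}\|\le\eta L_j. \tag{12}
$$

**Centering the blocks.** We have $d_{\rm TV}(Q^l(z,\cdot),\mathbb P)\le2^{-\lfloor l/\tau\rfloor}$. So the function
$$
V(x,z)=\sum_{l\ge1}\int\epsilon(x;\xi)\,Q^l(z,d\xi)
$$
is bounded by $2\tau r$ and is $4\tau$-Lipschitz in $x$. Define
$$
M_i(x)=\sum_{k\in\text{block }i}\epsilon(x;\xi_k)+V(x,\zeta_i)-V(x,\zeta_{i-1}).
$$
This map is bounded by $5\tau r$ and is $10\tau$-Lipschitz. If $\mathsf E_i$ denotes integration over $U_i$, then $\mathsf E_iM_i(x)=0$ for fixed $x$. With $Z_i=M_i(\widehat x)$, telescoping gives
$$
\Big\|K(\widehat T\widehat x-T\widehat x)-\sum_{i=1}^nZ_i\Big\|\le5\tau r. \tag{13}
$$

**The second moment.** The point $\mathsf E_i\widehat x\in\mathbb X$ does not depend on $U_i$, so $\mathsf E_iM_i(\mathsf E_i\widehat x)=0$. By (12) and Jensen's inequality, $\|\mathsf E_iZ_i\|_{L^2}\lesssim\tau\eta$. Hence $\|\sum_i\mathsf E_iZ_i\|_{L^2}\lesssim K\eta$.

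The operators $\mathsf D_i=I-\mathsf E_i$ are commuting orthogonal projections. Therefore
$$
\mathbb E\Big\|\sum_i\mathsf D_iZ_i\Big\|^2=\sum_{i,j}\mathbb E\langle\mathsf D_jZ_i,\mathsf D_iZ_j\rangle\le\sum_{i,j}\mathbb E\|\mathsf D_jZ_i\|^2\le\sum_{i,j}\mathbb E\|Z_i-Z_i^{(j)}\|^2 .
$$
Resampling $U_j$ changes the map $M_i$ only if $j\le i<j+L_j$. Thus
$$
\|Z_i-Z_i^{(j)}\|\le10\tau\eta L_j+10\tau r\,\mathbf 1\{j\le i<j+L_j\},
$$
and the last sum is at most $C(n^2\tau^2\eta^2+n\tau^2r^2)$. With (13), we obtain
$$
\mathbb E\|\widehat T\widehat x-T\widehat x\|^2\lesssim\eta^2+\tau r^2/K .
$$
Now use (4) and (11). ∎

### Proof of Theorem 4

Let $\zeta_1,\dots,\zeta_n$ be the retained samples, where $n=\lceil K/m\rceil$. Construct pairs $(\zeta_j,\zeta_j')$ successively, each time using a maximal coupling of the law of $\zeta_j$ given $\zeta_1,\dots,\zeta_{j-1}$ with $\mathbb P$. The $\zeta_j'$ are i.i.d. with law $\mathbb P$.

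For $j\ge2$, the probability of a mismatch given the earlier pairs is at most $\phi(m)/2$. The number $D$ of mismatches therefore satisfies $\mathbb ED^2\lesssim(1+n\phi(m))^2$. By Lemma 1, the two SAA solutions are within $Dr/(\mu n)$ of each other. Apply Theorem 3 with $\tau=1$ to the $\zeta_j'$, and use that $e$ is $2$-Lipschitz:
$$
\mathbb E\|e(\widehat x_\mu)\|^2\lesssim r^2\Big(\mu^2+\frac{(1/n+\phi(m))^2}{\mu^2}\Big).
$$
Since $1/n\le m/K$, the result follows. ∎

### Proof of Theorem 5

**The process.** Use the lower bound construction with $n=\lfloor K/2\rfloor+1$ and $N=n^3$. Let $(i_k,s_k)_{k\in\mathbb Z}$ be i.i.d. with law $\mathbb P$. Define pair $k$ by
$$
\widetilde\xi_{2k-1}=(i_k,s_k),\qquad\widetilde\xi_{2k}=\big(i_k,\ s_k+\kappa(i_{k-n+1},\dots,i_{k-1})\big).
$$
Put $\xi_l=\widetilde\xi_{l+B}$, where $B$ is an independent fair bit. This process is stationary. Conditioning on $B$ shows, as before, that $\phi(2)=0$. The first $K$ samples lie in pairs $1,\dots,n$ and include both members of pairs $2,\dots,n-1$.

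**The operators.** Put
$$
t=\frac1{2pK^{2/3}},\qquad\rho=\frac1{pK}\le t,\qquad\beta^*=\tfrac18\sqrt{t\rho np^2}\asymp K^{-1/3},\qquad\beta_0=0.9\,\beta^* .
$$
Obtain $G_i$ from Lemma 4, with weight $\rho$ on the edges whose word omits $i$ and weight zero on the others.

**The residual.** Let $S$ be the retained set, and let $E_j$ count the pairs among $1,\dots,j$ with both members retained. Note that $np^2\ge K^{1/3}/2$. By a union bound and Chebyshev's inequality, the following hold with probability tending to one as $K\to\infty$, uniformly in $p$:

- the labels $i_{2-n},\dots,i_n$ are distinct;
- $|S|=(1+o(1))pK$, and a fraction $\frac12+o(1)$ of $S$ comes from pairs $k\le n/2$;
- $E_n=(1+o(1))np^2$ and $E_{\lfloor n/2\rfloor}=(\frac12+o(1))np^2$.

On this event, $\beta_{i_j}=\frac18\sqrt{t\rho E_j}$ for $1\le j\le n$. The sample average of the $\beta_i$ is therefore at most
$$
\Big(\frac1{2\sqrt2}+\frac12+o(1)\Big)\beta^*\le\beta_0 .
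$$
All but at most $2n$ of the $N$ labels have $\beta_i=\frac18\sqrt{t\rho E_n}$. So the average over all labels is at least $0.95\,\beta^*$.

Each entry in condition 2 of Lemma 3 is at most $|S|\rho/8\le1/4$. Also $|S|\le2pK$ and $p\ge K^{-1/3}$ give $t^2|S|\le1$ and $1/(2t|S|)\ge K^{-1/3}/2$. Lemma 3 applies with $\gamma=0.05\,\beta^*$. ∎

### Proof of Proposition 1

Let $g_0$ be the indicator of the diagonal, so that $\operatorname{refl}_{g_0}(x,0)=(0,x)$. Fix $\xi$ and write $T_\xi=T(\cdot;\xi)$. For $x\in\mathbb X$, put
$$
p_x=\tfrac12(T_\xi x,x),\qquad s_x=\tfrac12(-T_\xi x,x),\qquad f_x=\tfrac18\big(\|x\|^2-\|T_\xi x\|^2\big).
$$
Then
$$
f_{x'}-f_x-\langle s_x,p_{x'}-p_x\rangle=\tfrac18\big(\|x'-x\|^2-\|T_\xi x'-T_\xi x\|^2\big)\ge0 .
$$
Hence the finite convex function $f(z;\xi)=\sup_{x\in\mathbb X}\{f_x+\langle s_x,z-p_x\rangle\}$ has $s_x$ as a subgradient at $p_x$. Since $p_x+s_x=(0,x)$, its proximal map sends $(0,x)$ to $p_x$. Its reflection therefore sends $(0,x)$ to $(T_\xi x,0)$. ∎
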